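# Exact Confidentiality Limits of Stable Linear Control Systems with a Quadratic Output

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a linear plant with a scalar quadratic output in feedback with a linear controller. The loop is locally exponentially stable, and an adversary who knows the model can read and alter the measurement. For noise-free measurements, we determine exactly which exponential rates of state estimation are compatible with preserving stability. All these rates are attained, on any compact subset of the attack-free region of attraction, with an arbitrarily small and short square wave. For almost every such system, eavesdropping alone recovers the state in arbitrarily short time on the whole region of attraction. For these generic systems we also determine, up to constants, the minimax estimation error under small bounded sensor noise and a small output-dependent attack budget.

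## 1. Introduction

When a cyber-physical system sends its measurements over a network, the state of its controller may cease to be private. An intruder who learns the plant and controller states can use them to prepare an attack that escapes detection. A quadratic sensor appears to offer some protection, because the linearized loop has zero output. This paper determines how much protection it provides.

Controller confidentiality was analyzed for linear loops by Umsonst and Sandberg (2021). For nonlinear loops, Chong (2022) showed that eavesdropping suffices when the loop is assumed to be detectable. Under an assumed robust observability property, that work also obtains approximate estimation and practical stability by intermittent probing.

The closest work is Manaa, van de Wouw and Chong (2026), who posed the problem studied here. Their main theorem states that a linear attack and a Luenberger-type observer achieve any prescribed estimation rate near the origin while preserving local exponential stability. Their linearization argument does establish stability. The estimation bound, however, does not hold as stated (Section 2.1). Under their hypotheses, arbitrary rates can even be out of reach for every adversary (Section 5).

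Several other results are related. Berkane et al. (2023) immerse linear systems with quadratic outputs into linear time-varying systems and obtain global Kalman-type observers. They assume persistently exciting inputs, which an attack that lets the state converge cannot supply. They also report algebraic observability conditions due to Depken (1971). Brivadis et al. (2021) give necessary conditions for stabilization at an unobservable target. For skew-symmetric dynamics with a norm output, they create observability by adding a quadratic term to the feedback. This is the closest precedent for our eavesdropping result. Alternating between observation and excitation near an unobservable equilibrium is an idea found in Coron (1994), Nešić and Sontag (1998) and Nešić (2000).

We give a necessary and sufficient condition on the estimation rate, and we quantify what write access adds to read access. For a locally exponentially stable loop with a known model, our contributions are the following.

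- We identify a subspace $\mathcal M$ whose free decay is the exact limit on the noise-free estimation rate of stability-preserving adversaries. Every rate is achievable if and only if $\mathcal M=\{0\}$.
- We attain this limit with an explicit square wave and a finite-dimensional observer with resets. A small attack covers any compact subset of the attack-free region of attraction (ROA). An attack that also blocks the true measurement covers all of $\mathbb R^n$.
- Under an eigenvector test that almost every system passes, the same observer needs no attack. Without noise, it is exact after an arbitrarily short time on the entire ROA.
- Under small sensor noise of size $\bar\nu$, on compact neighborhoods of the origin in the ROA, the optimal error of stability-preserving adversaries has order $\bar\nu^{1/2}$ when $\mathcal M=\{0\}$. For systems that pass the test, the optimal error of eavesdroppers has order $\bar\nu^{1/3}$, and we find the sharp transition between the two regimes.

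Section 2 states the problem. Section 3 studies what can be made observable, with and without an attack. Section 4 constructs the observer and proves the two theorems. Examples and conclusions follow in Sections 5 and 6.

We write $\sigma(A)$ for the spectrum of $A$, $G^+$ for the pseudoinverse of $G$, and $\|\cdot\|$ for the Euclidean norm and its induced norm. The transpose $(\cdot)^\top$ involves no conjugation, even for complex vectors. The positive constants $c$ and $C$ may change from line to line.

## 2. Problem Formulation

### 2.1 Problem setup and challenges

The plant and controller are
$$
\dot x_p=A_px_p+B_pu,\qquad y=x_p^\top Q_px_p+\nu,
$$
$$
\dot x_c=A_cx_c+B_c\tilde y,\qquad u=C_cx_c+D_c\tilde y,\qquad \tilde y=y+a.
$$
Here $Q_p=Q_p^\top$, the signal $a$ is the attack, and $\nu$ is measurable sensor noise with $|\nu(t)|\le\bar\nu$. With $z=[x_p^\top,x_c^\top]^\top\in\mathbb R^n$, the loop is
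$$
\dot z=Az+B(y+a),\qquad y=h(z)+\nu,\qquad h(z)=z^\top Qz,\tag{1}
$$
where
$$
A=\begin{bmatrix}A_p&B_pC_c\\0&A_c\end{bmatrix},\qquad B=\begin{bmatrix}B_pD_c\\B_c\end{bmatrix},\qquad Q=\begin{bmatrix}Q_p&0\\0&0\end{bmatrix}.
$$

**Assumption 1 (Stability).** The matrix $A$ is Hurwitz.

This is equivalent to local exponential stability of (1) for $a=\nu=0$, and it is in force throughout. We denote the corresponding ROA by $\mathcal D$.

Let $\hat z$ be an estimate and $e=\hat z-z$. The predictor $\dot{\hat z}=A\hat z+B\tilde y$ gives $\dot e=Ae$. The difficulty is to converge faster.

Manaa et al. (2026) use $a=H\hat z$, with a nonzero row $H=[2\pi^\top Q_p\;\;0]$, and an observer gain $L$. Their error equation is
$$
\dot e=Ae+(B+L)\big(h(\hat z)-h(z)+H\hat z\big).
$$
If $B+L\ne0$, take $\hat z(0)=z(0)$ arbitrarily small with $Hz(0)\ne0$. Then $e(0)=0$ and $\dot e(0)\neq0$, which rules out the stated bound $\|e(t)\|\le\kappa e^{-\alpha t}\|e(0)\|$. If $B+L=0$, the error is that of the predictor.

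**Remark 1.** The obstruction is not specific to that design. Let $\nu=0$ and consider an adversary
$$
\dot\chi=F(\chi,y),\qquad a=J_1(\chi,y),\qquad \hat z=J_2(\chi),\qquad \chi(0)=0,
$$
whose maps are locally Lipschitz and vanish at the origin. On bounded time intervals, Gronwall's inequality gives $y=O(\|z(0)\|^2)$, and then the same bound for $\chi$, $a$ and $\hat z$. Hence $e(t)=-e^{At}z(0)+O(\|z(0)\|^2)$. The desired error bound would imply $\|e^{At}\|\le\kappa e^{-\alpha t}$, so this adversary cannot outperform the predictor.

### 2.2 The proposed approach

Since linearization cannot help, we use the exact structure of (1). The adversary knows $\tilde y$ and can therefore compute the forced part of $z$. In the output, the cross term between the forced and free responses is linear in $z(0)$. We isolate this term and solve for $z(0)$. The required excitation comes either from a square wave scaled to the observed output or from the feedback already present in the loop.

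### 2.3 Adversary capabilities and objectives

**Assumption 2 (Adversary).** The adversary knows $(A,B,Q)$ and has an initial guess $\hat z(0)$. It generates $(a,\hat z)$ from $y$ by a deterministic causal rule, defined for all locally bounded measurable records. The attack is locally bounded and measurable. No other signal is available to the adversary.

No continuity or memory restriction is imposed. The following objectives concern $\nu=0$ and a given set of initial pairs $(z(0),\hat z(0))$. Solutions must exist on $[0,\infty)$, and the bounds must hold for all of them.

**Objective 1 (Estimation at rate $\alpha>0$).** For some $\kappa>0$,
$$
\|e(t)\|\le\kappa e^{-\alpha t}\|e(0)\|,\qquad t\ge0.
$$

**Objective 2 (Closed-loop stability).** For some $k_0,k_1>0$,
$$
\|z(t)\|\le k_0e^{-k_1t}\big(\|z(0)\|+\|\hat z(0)\|\big),\qquad t\ge0.
$$

## 3. Inducing Observability

### 3.1 What remains confidential

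Let $R=[B\;\;AB\;\cdots\;A^{n-1}B]$, and define
$$
\mathcal N=\bigcap_{j=0}^{n-1}\ker(R^\top QA^j),\qquad
\mathcal Z=\{\theta\in\mathbb R^n: h(e^{At}\theta)\equiv0\},\qquad
\mathcal M=\mathcal N+\operatorname{span}\mathcal Z.
$$
No input reveals the sign of a state in $\mathcal N$. A state in $\mathcal Z$ looks like the equilibrium until the loop is probed. Both sets are invariant under $e^{At}$, so $\mathcal M$ is $A$-invariant.

Let $P$ be the orthogonal projector onto $\mathcal M$. We call $\alpha>0$ *admissible* if
$$
\sup_{t\ge0}e^{\alpha t}\|e^{At}P\|<\infty.\tag{2}
$$
The supremum of the admissible rates is $-\max\operatorname{Re}\sigma(A|_{\mathcal M})$, which is read as $+\infty$ when $\mathcal M=\{0\}$.

**Remark 2.** If $Q$ is semidefinite, then $\theta\in\mathcal Z$ implies $Qe^{At}\theta\equiv0$. Thus $\mathcal M=\mathcal N$, which is computed by linear algebra. If $(A,B)$ is controllable, $\mathcal N$ is the unobservable subspace of $(A,Q)$.

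The first lemma is a quantitative counterpart, for estimation, of the necessary conditions in Brivadis et al. (2021, Section 2).

**Lemma 1.** If an adversary meets Objectives 1 and 2 on a neighborhood of $(0,0)$, then $\alpha$ is admissible.

*Proof.* See Appendix A.1. ∎

### 3.2 A square-wave attack

Choose any $\tau>0$ such that
$$
\tau|\operatorname{Im}\lambda|<\pi\quad\text{for all }\lambda\in\sigma(A),\tag{3}
$$
and set $T=(n+1)\tau$. Define
$$
w(t)=\begin{cases}(-1)^j,& j\tau\le t<(j+1)\tau,\quad j=1,\dots,n,\\ 0,&\text{otherwise}.\end{cases}
$$
For parameters $\varepsilon\ge0$ and $q\ge1/2$, the attack is
$$
a(t)=\delta w(t),\qquad \delta=\varepsilon\min\{1,\rho\}^q,\qquad \rho=\frac1\tau\int_0^\tau|y(t)|\,dt.\tag{4}
$$
It is causal because $w=0$ on $[0,\tau)$. It satisfies $|a|\le\varepsilon$ and
$$
|a(t)|\le\varepsilon\sup_{s\le t}|y(s)|^q.\tag{5}
$$

The feedback signal may be much larger than the attack. The next lemma shows that it nevertheless cannot cancel the effect of the $n$ jumps of $w$.

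**Lemma 2.** Let $\dot\zeta=A\zeta+B(\phi+\delta w)$ on $[0,T]$, with $\phi$ continuous and $\delta\ne0$. If $d\in\mathbb R^n$ and $t\mapsto(e^{At}d)^\top Q\zeta(t)$ is $C^\infty$ on $(0,T)$, then $d\in\mathcal N$.

*Proof.* See Appendix A.2. ∎

To quantify the excitation, let $\mathcal E$ be the span of the entries of $e^{A^\top t}Qe^{At}$:
$$
\mathcal E=\{t\mapsto\operatorname{tr}(Qe^{At}Se^{A^\top t}):S\in\mathbb R^{n\times n}\}.
$$
This space of analytic functions is finite-dimensional and invariant under time shifts. For a continuous trajectory $\zeta$ and $b\in\{\tau,T\}$, define the margin
$$
m_b(\zeta)=\min_{\|d\|=1,\ \eta\in\mathcal E}\big\|(e^{At}d)^\top Q\zeta(t)-\eta(t)\big\|_{L^2(0,b)}.
$$
The margin is positively homogeneous in $\zeta$ and Lipschitz in the supremum norm. Adding a free response $e^{At}\theta$ to $\zeta$ leaves it unchanged, and $m_\tau\le m_T$.

Let $z_{\theta,\delta}$ be the noise-free solution of (1) from $\theta$ under $a=\delta w$, with $\delta$ regarded as a free parameter.

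**Lemma 3.** Suppose $\mathcal N=\{0\}$, and let $K\subset\mathcal D$ be compact. There are $c,\delta_0>0$ such that, for $\theta\in K$ and $0\le\delta\le\delta_0$, the solution $z_{\theta,\delta}$ exists on $[0,T]$ and
$$
m_T(z_{\theta,\delta})\ge c\delta.
$$

*Proof.* See Appendix A.3. ∎

### 3.3 Observability without an attack

The feedback term $Bh(z)$ is even in $z$, whereas the free response is odd. The loop can therefore break the sign symmetry of its own sensor. The following test ensures that this reveals the entire state.

**Assumption 3 (Self-excitation).** For all complex eigenpairs $(\lambda,v)$ and $(\mu,v')$ of $A$,
$$
2\lambda+\mu\notin\sigma(A)+\sigma(A),\qquad v^\top Qv\ne0,\qquad v'^\top Q(2\lambda I-A)^{-1}B\ne0.
$$

The first condition implies $2\lambda\notin\sigma(A)$, so the inverse exists. Assumption 3 is used only where it is explicitly invoked.

**Lemma 4.** Under Assumption 3, $\mathcal M=\{0\}$. Moreover, for each compact $K\subset\mathcal D$ there is $c>0$ such that
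$$
m_\tau(z_{\theta,0})\ge c\|\theta\|^2,\qquad\theta\in K.
$$

*Proof.* See Appendix A.4. ∎

**Lemma 5.** For any fixed dimensions, Assumption 3 holds for Lebesgue almost every $(A_p,B_p,Q_p,A_c,B_c,C_c,D_c)$.

*Proof.* See Appendix A.5. ∎

## 4. State Observer Design

### 4.1 Observer structure

As in parameter estimation-based observers (Ortega et al., 2015), we treat $\theta=z(0)$ as an unknown constant. The adversary runs
$$
\dot\xi=A\xi+B\tilde y,\qquad\xi(0)=0.
$$
Then $z=e^{At}\theta+\xi$, and
$$
y-h(\xi)=2\xi^\top Qe^{At}\theta+h(e^{At}\theta)+\nu.\tag{6}
$$
The term $h(e^{At}\theta)$ lies in $\mathcal E$. It corresponds to the auxiliary states of Berkane et al. (2023), and we remove it by projection.

Let $\psi$ be obtained by projecting each component of $2e^{A^\top t}Q\xi(t)$ onto $\mathcal E^\perp$ in $L^2(0,T)$. Set
$$
G=\int_0^T\psi\psi^\top dt,\qquad g=\int_0^T\psi\,\big(y-h(\xi)\big)\,dt.
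$$
Expanding the projection in an orthonormal basis of $\mathcal E$ expresses $G$ and $g$ through finitely many running integrals, so no record has to be stored. The observer is the predictor with a reset at time $T$:
$$
\begin{aligned}
\dot{\hat z}&=A\hat z+B\tilde y\qquad(t\ne T),\\
\hat z(T)&=e^{AT}\hat\theta+\xi(T),\qquad \hat\theta=P\hat z(0)+(I-P)G^+g.
\end{aligned}\tag{7}
$$

In *single mode*, there is no further attack or reset after $T$. In *periodic mode*, the construction (4), (7) restarts at every multiple of $T$. The *blocking variant* of either mode also subtracts $y$ from the attack at all times, so that $\tilde y=\delta w$. This variant need not satisfy (5).

### 4.2 Error dynamics

Suppose the solution exists on $[0,T]$. By (6) and orthogonality,
$$
g=G\theta+\int_0^T\psi\nu\,dt,\qquad
d^\top Gd=4\operatorname{dist}_{L^2(0,T)}\big((e^{At}d)^\top Q\xi,\mathcal E\big)^2.\tag{8}
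$$
In particular, $\lambda_{\min}(G)=4m_T(\xi)^2=4m_T(z)^2$. If this number is positive, then $x=G^{-1}g-\theta$ satisfies
$$
x^\top Gx=\int_0^T x^\top\psi\,\nu\,dt\le(x^\top Gx)^{1/2}\sqrt T\,\bar\nu .
$$
Consequently,
$$
\|G^{-1}g-\theta\|\le\frac{\sqrt T\,\bar\nu}{2m_T(z)}.\tag{9}
$$

**Lemma 6.** Let $\nu=0$ and $\varepsilon>0$. With or without blocking, every solution defined on $[0,T]$ satisfies $e(T)=e^{AT}Pe(0)$.

*Proof.* We first show that $G^+g-\theta\in\mathcal M$.

If $\rho>0$, then $\delta>0$. By (8), each $d\in\ker G$ makes $(e^{At}d)^\top Q\xi$ smooth. Lemma 2, with $\phi=y$ or $\phi=0$, gives $d\in\mathcal N$. Hence
$$
G^+g-\theta=(G^+G-I)\theta\in\ker G\subset\mathcal M.
$$

If $\rho=0$, then $y=\tilde y=0$ on $[0,\tau)$. Thus $h(e^{At}\theta)$ vanishes there, and $\theta\in\mathcal Z$ by analyticity. Since $\delta=0$, uniqueness gives $z=e^{At}\theta$ and $\xi=0$ on $[0,T]$. Hence $G^+g-\theta=-\theta\in\mathcal M$.

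In both cases $(I-P)G^+g=(I-P)\theta$. Therefore $\hat\theta-\theta=Pe(0)$, and (7) gives the claim. ∎

### 4.3 Achieving both stability and the optimal rate

The scaling in (4) makes the attack at most proportional to the state. This preserves exponential stability.

**Lemma 7.** Let $\nu=0$, and let $K\subset\mathcal D$ be compact. There are $\varepsilon_0,k_0,k_1>0$ such that, in either mode and for $0\le\varepsilon\le\varepsilon_0$,
$$
\|z(t)\|\le k_0e^{-k_1t}\|z(0)\|,\qquad t\ge0,\quad z(0)\in K.
$$
For the blocking variant, the same holds with $K$ replaced by $\mathbb R^n$.

*Proof.* See Appendix A.6. ∎

We can now state the main result.

**Theorem 1.** Consider (1) with $\nu=0$ under Assumptions 1 and 2. Fix $q\ge1/2$ and $\tau$ satisfying (3).

1. Some adversary meets Objectives 1 and 2 on a neighborhood of $(0,0)$ if and only if $\alpha$ satisfies (2). In particular, every rate is achievable if and only if $\mathcal M=\{0\}$.
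2. For every compact $K\subset\mathcal D$ and all sufficiently small $\varepsilon>0$, the design (4), (7), in either mode, meets both objectives on $K\times\mathbb R^n$ for every admissible $\alpha$. Its error is
$$
e(t)=\begin{cases}e^{At}e(0),&0\le t<T,\\ e^{At}Pe(0),&t\ge T.\end{cases}\tag{10}
$$
3. For all sufficiently small $\varepsilon>0$, the blocking variant has the same properties on $\mathbb R^n\times\mathbb R^n$.
4. Under Assumption 3, and hence for almost every system satisfying Assumption 1, no attack is needed. With $a\equiv0$, observer (7) satisfies (10) with $P=0$ on $\mathcal D\times\mathbb R^n$. It therefore meets Objective 1 there for every $\alpha$, while leaving the loop unchanged.

*Proof.* In parts 2 and 3, Lemma 7 gives existence of solutions and Objective 2. Between resets, $\dot e=Ae$. Lemma 6 gives $e(T)=e^{AT}Pe(0)\in\mathcal M$. Since $\mathcal M$ is invariant, the same lemma shows that later resets do not change the error. This proves (10), which implies Objective 1 for every admissible rate.

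Part 1 follows from part 2 and Lemma 1.

In part 4, Lemma 4 gives $P=0$ and $m_T(z)\ge m_\tau(z)>0$ for every $\theta\in\mathcal D\setminus\{0\}$. Thus $\hat\theta=\theta$ by (9). For $\theta=0$ we have $G=0$ and again $\hat\theta=\theta$. The same argument applies at later resets because $\mathcal D$ is invariant. ∎

The time $T$ can be arbitrarily short. When $\mathcal M=\{0\}$, one can take $\kappa=e^{(\alpha+\|A\|)T}$, which tends to $1$ as $T\to0$.

### 4.4 What the attack gains under noise

For almost every system, Theorem 1 shows that write access does not improve the noise-free rate. It can, however, improve accuracy under noise.

Fix a compact neighborhood $K\subset\mathcal D$ of the origin and set $\hat z(0)=0$. An adversary's *worst-case error* at time $t$ is the supremum of $\|e(t)\|$ over solutions with $z(0)\in K$ and $|\nu|\le\bar\nu$. Let $E(t)$ be its infimum over all adversaries that obey (5) for every record. Define
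$$
r_a=(\bar\nu/\varepsilon)^{1/(1+2q)},\qquad r_p=\bar\nu^{1/3},
$$
with $r_a=\infty$ when $\varepsilon=0$.

**Theorem 2.** Let Assumptions 1 and 2 hold, and fix $K$, $q\ge1/2$ and $\tau$ satisfying (3). There are $c,C>0$ and $\varepsilon_0,\nu_0\in(0,1]$ such that the following hold for all $0\le\varepsilon\le\varepsilon_0$, $0<\bar\nu\le\nu_0$ and $t\ge T$.

1. For every system, $E(t)\ge c\|e^{At}\|\min\{r_a,r_p\}$.
2. If $\mathcal M=\{0\}$, then $E(t)\le C\|e^{At}\|r_a$.
3. Under Assumption 3, $E(t)\le C\|e^{At}\|\min\{r_a,r_p\}$.
4. Every adversary that meets Objective 2 near $(0,0)$, whether or not it obeys (5), has worst-case error at least $c\|e^{At}\|\bar\nu^{1/2}$.

The constants depend only on the system, $K$, $q$ and $\tau$. The upper bounds are attained in single mode, with $G^+g$ projected onto the ball of radius $\beta\sqrt\rho$ about the origin, for a constant $\beta$ independent of $\varepsilon$ and $\bar\nu$.

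*Proof. Lower bounds.* Fix $t$ and a unit vector $v$ with $\|e^{At}v\|=\|e^{At}\|$. Let $r=c_0\min\{r_a,r_p\}$, with $c_0\in(0,1]$ small enough that $\pm rv\in K$.

Give the adversary the record $\bar y(s)=h(re^{As}v)$, and let $a$ be its response. Let $\xi$ solve $\dot\xi=A\xi+B(\bar y+a)$ from zero. Since $A$ is Hurwitz, (5) gives
$$
\sup_{s\ge0}\|\xi(s)\|\le C(r^2+\varepsilon r^{2q})\le Cr.
$$
Both $z_\pm(s)=\xi(s)\pm re^{As}v$ solve (1) with this record, under the noises $\nu_\pm=\bar y-h(z_\pm)$. For small $c_0$,
$$
|\nu_\pm|\le C(r^3+\varepsilon r^{1+2q})\le C(c_0^3+c_0^{1+2q})\bar\nu\le\bar\nu.
$$
The two solutions share the same estimate and are $2r\|e^{At}\|$ apart at time $t$. This proves part 1.

For part 4, Objective 2 at $z(0)=\hat z(0)=0$ forces $Ba=0$ almost everywhere in response to the zero record. The trajectories $\pm re^{As}v$ produce that record under the noise $-h(re^{As}v)$. This noise is allowed for $r=c_0\bar\nu^{1/2}$, and the same comparison applies.

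*Upper bounds.* For small $\varepsilon_0$ and $\nu_0$, solutions exist for all time (Appendix A.6). Define
$$
\rho_0(\theta)=\frac1\tau\int_0^\tau|h(z_{\theta,0})|\,dt .
$$
This function is continuous. As in Lemma 6, it vanishes only on $\mathcal Z=\{0\}$. Near zero it equals $\tau^{-1}\int_0^\tau|h(e^{At}\theta)|\,dt+O(\|\theta\|^3)$, whose first term is homogeneous of degree two and positive for $\theta\neq0$. Hence
$$
c_1\|\theta\|^2\le\rho_0(\theta)\le C\|\theta\|^2,\qquad\theta\in K,
$$
for some $c_1>0$. Choose $\beta=\sqrt{2/c_1}$. If $\delta\le\varepsilon_0$ is the amplitude actually used, Gronwall's inequality gives
$$
\sup_{[0,T]}\|z-z_{\theta,\delta}\|\le C\bar\nu,\qquad|\rho-\rho_0(\theta)|\le C\bar\nu.\tag{11}
$$

Let $r_*=r_a$ in part 2 and $r_*=\min\{r_a,r_p\}$ in part 3. We may assume $r_*<\infty$, and we have $r_*\ge\bar\nu^{1/2}$. Since $e(t)=e^{At}(\hat\theta-\theta)$ for $t\ge T$, it suffices to prove $\|\hat\theta-\theta\|\le Cr_*$. Let $M\ge1$ be a large constant.

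If $\|\theta\|\le Mr_*$, then
$$
\|\hat\theta-\theta\|\le\beta\sqrt\rho+\|\theta\|\le C(\|\theta\|+\bar\nu^{1/2})\le C(M+1)r_*.
$$

Now let $\|\theta\|>Mr_*$. For large $M$, (11) gives $\rho\ge c_1\|\theta\|^2/2$. The ball therefore contains $\theta$. Since $K$ is bounded, we also have $\delta\ge c\varepsilon\|\theta\|^{2q}$. If $r_*=r_a$, Lemma 3 gives
$$
m_T(z_{\theta,\delta})\ge cM\varepsilon r_a^{2q}=cM\bar\nu/r_*.
$$
Otherwise we are in part 3 with $r_*=r_p$, and Lemma 4 gives
$$
m_T(z_{\theta,\delta})\ge m_\tau(z_{\theta,0})\ge cMr_p^2=cM\bar\nu/r_*.
$$
By (11), $m_T(z)\ge(cM-Cr_*)\bar\nu/r_*$. Here $r_*\le\|\theta\|$ is bounded, so a fixed large $M$ ensures $m_T(z)\ge\bar\nu/r_*$. Then (9) gives $\|G^{-1}g-\theta\|\le\sqrt T\,r_*/2$. Projection onto a ball containing $\theta$ cannot increase this error. ∎

For $\mathcal M=\{0\}$, parts 2 and 4 show that our design with $q=1/2$ and fixed $\varepsilon>0$ has the optimal order $\bar\nu^{1/2}$ among all stability-preserving adversaries. Under Assumption 3, parts 1 and 3 match uniformly in $\varepsilon$, $\bar\nu$ and $t$. An attack with $q=1/2$ then improves on the eavesdropper's order $\bar\nu^{1/3}$ exactly when $\varepsilon\gg\bar\nu^{1/3}$, and an attack with $q\ge1$ never does.

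The lower bounds use the standard comparison of two indistinguishable states. Baranowski (2026) studies related noise exponents caused by singular sampling schedules.

## 5. Illustrative Examples

**Eavesdropping suffices.** The example of Manaa et al. (2026) has
$$
A_p=\begin{bmatrix}-6&2\\-5&-1\end{bmatrix},\qquad A_c=\begin{bmatrix}-7&4\\-8&-7\end{bmatrix},\qquad B_p=B_c=\begin{bmatrix}1\\1\end{bmatrix},
$$
with $Q_p=I/2$, $C_c=[1\;\;0]$ and $D_c=1$. The eigenvalues are $-7/2\pm i\omega_1$ and $-7\pm i\omega_2$, where $\omega_1=\sqrt{15}/2$ and $\omega_2=4\sqrt2$ are rationally independent. A sum of $j$ eigenvalues has imaginary part $j_1\omega_1+j_2\omega_2$ with $j_1+j_2\equiv j\pmod 2$. Thus no sum of three eigenvalues equals a sum of two.

Put $p(s)=[s+3,\;s+1]^\top$. Then $(sI-A_p)p(s)=(s^2+7s+16)B_p$. Since $(A_c,C_c)$ is observable, the plant part of each eigenvector of $A$ is a nonzero multiple of $p(\lambda)$. The plant part of $(sI-A)^{-1}B$ is
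$$
\frac{s^2+15s+92}{(s^2+7s+16)(s^2+14s+81)}\,p(s).
$$
The zeros of the numerator have real part $-15/2$, so none equals $2\lambda$. Finally,
$$
p(s)^\top Q_pp(s')=(s+2)(s'+2)+1\ne0\qquad\text{if }\operatorname{Re}s,\operatorname{Re}s'\le-7/2.
$$
Assumption 3 holds. Without noise, all four states can be recovered exactly on $\mathcal D$ with no attack.

**An attack is necessary.** Take $A_p=-1$, $A_c=-3$, $C_c=-1$ and $B_p=B_c=D_c=Q_p=1$. The pair $(A,B)$ is controllable and $(A,Q)$ is observable. By Remark 2, $\mathcal M=\{0\}$, so the square wave achieves every rate. Without an attack, the solutions $(\pm re^{-t},r^2e^{-2t})$ have the same output. No eavesdropper can therefore exceed rate $1$.

**No stability-preserving attack helps.** Take $A_p=\operatorname{diag}(-1,-2)$, $B_p=[1,1]^\top$, $h(z)=2z_1z_2$, $A_c=-3$, $B_c=C_c=1$ and $D_c=0$. The spectra of $A_p$ and $A_c$ are disjoint, $B_pC_c\neq0$, and $(A,H)$ is observable for $\pi=[1,1]^\top$. These are the conditions that Manaa et al. (2026) impose on a stable loop. Yet $[1,0,0]^\top$ lies in $\mathcal Z$ and has eigenvalue $-1$. By Theorem 1, no stability-preserving adversary exceeds the predictor's rate $1$.

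## 6. Conclusion

For stable linear loops with a scalar quadratic output and a known model, the subspace $\mathcal M$ determines all noise-free estimation rates available to a stability-preserving adversary. A short square wave attains them, and for almost every system eavesdropping already does. For those systems, a stability-preserving attack can improve the small-noise error from order $\bar\nu^{1/3}$ to order $\bar\nu^{1/2}$, and no further. We have proved only that Assumption 3 is sufficient for eavesdropping. An explicit necessary and sufficient test, and the effect of model uncertainty, are left open.

## Appendix A

### A.1 Proof of Lemma 1

Set $\hat z(0)=0$. We show that
$$
\|e^{At}\theta\|\le\kappa e^{-\alpha t}\|\theta\|\tag{12}
$$
for all small $\theta\in\mathcal N\cup\mathcal Z$. This set is closed under scaling and contains a basis of $\mathcal M$, so (2) follows.

Let $\theta\in\mathcal N$, and write a closed-loop solution as $z=e^{At}\theta+\xi$. The forced response $\xi(t)$ lies in $\operatorname{im}R$, so $\xi^\top Qe^{At}\theta=0$. Hence $z'=-e^{At}\theta+\xi$ has the same output. It is a closed-loop solution with the same attack and estimate. Objective 1 gives
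$$
2\|e^{At}\theta\|\le\|z-\hat z\|+\|z'-\hat z\|\le2\kappa e^{-\alpha t}\|\theta\|.
$$

Next, for $z(0)=0$ the two objectives force $z\equiv\hat z\equiv0$. The response to the zero record therefore satisfies $\hat z\equiv0$ and $Ba=0$ almost everywhere. For $\theta\in\mathcal Z$, it follows that $e^{At}\theta$ is a closed-loop solution with zero record and zero estimate. Objective 1 again gives (12). ∎

### A.2 Proof of Lemma 2

Define $Q_0=Q$ and $Q_{k+1}=A^\top Q_k+Q_kA$. Put
$$
f_k(t)=(e^{At}d)^\top Q_k\zeta(t),\qquad b_k(t)=B^\top Q_ke^{At}d.
$$
All these functions are continuous. Away from the jumps of $w$,
$$
\dot f_k=f_{k+1}+b_k(\phi+\delta w).\tag{13}
$$

Suppose $f_k$ is smooth, as is the case for $k=0$. Comparing one-sided limits in (13) gives $b_k(j\tau)=0$ for $j=1,\dots,n$. By the Cayley–Hamilton theorem,
$$
B^\top Q_k\,p(e^{A\tau})\,e^{A\tau}d=0
$$
for every polynomial $p$. By (3), $A\tau$ is the principal logarithm of $e^{A\tau}$ and is therefore a polynomial in $e^{A\tau}$. So is $e^{A(t-\tau)}$ for each $t$. Thus $b_k\equiv0$, and $f_{k+1}=\dot f_k$ is smooth.

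By induction, $B^\top Q_kA^jd=0$ for all $j,k\ge0$. Left multiplication by $A^\top$ commutes with right multiplication by $A$, so
$$
(A^\top)^kQ=\sum_{i=0}^k(-1)^i\binom ki Q_{k-i}A^i.
$$
Hence $(A^kB)^\top QA^jd=0$ for all $j,k$, which means $d\in\mathcal N$. ∎

### A.3 Proof of Lemma 3

Since $K\subset\mathcal D$ is compact, $z_{\theta,\delta}$ exists on $[0,T]$ and depends smoothly on $(\theta,\delta)$ near $K\times\{0\}$.

Suppose the bound fails. After passing to a subsequence, there are positive $\delta_k\to0$, points $\theta_k\to\theta\in K$, unit vectors $d_k\to d$ and functions $\eta_k\in\mathcal E$ such that
$$
\big\|(e^{At}d_k)^\top Qz_{\theta_k,\delta_k}-\eta_k\big\|_{L^2(0,T)}=o(\delta_k).\tag{14}
$$
The $\eta_k$ are bounded in a finite-dimensional space. We may therefore assume $\eta_k(t)=\operatorname{tr}(Qe^{At}S_ke^{A^\top t})$ with $S_k$ convergent. Define
$$
f_k=(e^{At}d_k)^\top Qz_{\theta_k,0}-\eta_k.
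$$
Since $w=0$ on $[0,\tau)$, (14) gives $\|f_k\|_{L^2(0,\tau)}=o(\delta_k)$.

We extend this estimate to $[0,T]$ with the ascending-chain argument used, for example, by Novikov and Yakovenko (1999). The curve
$$
X_k(t)=\big(z_{\theta_k,0}(t),\,e^{At}d_k,\,e^{At}S_ke^{A^\top t}\big)
$$
solves the polynomial system
$$
\dot z=Az+Bh(z),\qquad\dot x=Ax,\qquad\dot S=AS+SA^\top.
$$
Moreover, $f_k=F(X_k)$ with $F=x^\top Qz-\operatorname{tr}(QS)$. Let $\mathcal L$ be the Lie derivative along this system. By Hilbert's basis theorem, the ideals generated by $F,\mathcal LF,\dots,\mathcal L^jF$ stabilize. Hence there are $\ell\ge1$ and polynomials $p_i$, independent of $k$, such that
$$
f_k^{(\ell)}=\sum_{i<\ell}p_i(X_k(t))f_k^{(i)}.\tag{15}
$$
The coefficients of (15) converge uniformly on $[0,T]$.

Let $v_k=(f_k(0),\dots,f_k^{(\ell-1)}(0))$. Suppose $\|v_k\|\ge c\delta_k$ along a subsequence. Along a further subsequence, $f_k/\|v_k\|$ converges to a solution of the limiting linear equation with unit initial data. That solution vanishes on $[0,\tau]$, a contradiction. Thus $v_k=o(\delta_k)$, and (15) gives $\sup_{[0,T]}|f_k|=o(\delta_k)$.

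Subtract $f_k$ from the function in (14), divide by $\delta_k$, and let $k\to\infty$. We obtain $(e^{At}d)^\top Q\zeta\equiv0$, where $\zeta=\partial_\delta z_{\theta,\delta}|_{\delta=0}$ solves
$$
\dot\zeta=A\zeta+B\big(2z_{\theta,0}^\top Q\zeta+w\big).
$$
Lemma 2 gives $d\in\mathcal N=\{0\}$, contradicting $\|d\|=1$. ∎

### A.4 Proof of Lemma 4

Order the functions $t^ke^{\lambda t}$ lexicographically by $(\operatorname{Re}\lambda,\operatorname{Im}\lambda,k)$. This total order is compatible with multiplication. The *leading term* of a nonzero exponential polynomial is its largest term.

Let $\theta,d\ne0$. Write the leading terms of $e^{At}\theta$ and $e^{At}d$ as $t^ke^{\lambda t}v$ and $t^le^{\mu t}v'$. Comparing coefficients in $\dot x=Ax$ shows that $(\lambda,v)$ and $(\mu,v')$ are eigenpairs. By Assumption 3, $h(e^{At}\theta)$ has leading term $(v^\top Qv)t^{2k}e^{2\lambda t}$. In particular, $\mathcal Z=\{0\}$.

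Define
$$
\chi_\theta(t)=\int_0^te^{A(t-s)}B\,h(e^{As}\theta)\,ds.
$$
By the method of undetermined coefficients, $\chi_\theta$ is a free response plus an exponential polynomial whose exponents all occur in $h(e^{At}\theta)$. Since $2\lambda\notin\sigma(A)$, the latter has leading term
$$
(v^\top Qv)(2\lambda I-A)^{-1}B\;t^{2k}e^{2\lambda t}.
$$
The free response contributes only exponents in $\sigma(A)+\sigma(A)$ to $(e^{At}d)^\top Q\chi_\theta$. The coefficient of $t^{2k+l}e^{(2\lambda+\mu)t}$ in this function is therefore
$$
(v^\top Qv)\,v'^\top Q(2\lambda I-A)^{-1}B\ne0.
$$
All exponents in $\mathcal E$ lie in $\sigma(A)+\sigma(A)$. By linear independence of the functions $t^ke^{\lambda t}$, it follows that $(e^{At}d)^\top Q\chi_\theta$ agrees with no element of $\mathcal E$ on $[0,\tau]$. In particular it is nonzero. Since $\chi_\theta(t)\in\operatorname{im}R$, this gives $d\notin\mathcal N$. Hence $\mathcal M=\{0\}$.

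We have also shown that $m_\tau(\chi_\theta)>0$ for $\theta\ne0$. Continuity and homogeneity give $m_\tau(\chi_\theta)\ge c\|\theta\|^2$. Uniformly on $[0,\tau]$,
$$
z_{\theta,0}=e^{At}\theta+\chi_\theta+O(\|\theta\|^3).
$$
The claimed bound thus holds on some ball $\|\theta\|\le r_0$.

Finally, suppose $m_\tau(z_{\theta,0})=0$ for some $\theta\in\mathcal D\setminus\{0\}$. Then $(e^{At}d)^\top Qz_{\theta,0}(t)=\eta(t)$ on $[0,\tau]$ for some $d\ne0$ and $\eta\in\mathcal E$. By analyticity, this identity holds for all $t\ge0$. Choose $t_1$ such that $\theta'=z_{\theta,0}(t_1)$ satisfies $0<\|\theta'\|\le r_0$. Shifting the identity by $t_1$ gives $m_\tau(z_{\theta',0})=0$, a contradiction. The margin is therefore positive on $\mathcal D\setminus\{0\}$. Continuity on the compact set $K\cap\{\|\theta\|\ge r_0\}$ completes the proof. ∎

### A.5 Proof of Lemma 5

The exceptional set is semialgebraic, hence measurable. By Fubini's theorem, we may choose the parameters successively.

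For almost every $(A_p,A_c)$, the eigenvalues of $A$ are distinct and the first condition holds. Indeed, the discriminant and the symmetric product
$$
\prod_{i,j,k,l}(2\lambda_i+\lambda_j-\lambda_k-\lambda_l)
$$
are polynomials in $(A_p,A_c)$. Both are nonzero when the eigenvalues are distinct and close to $-1$.

For almost every $(B_p,C_c)$, we have $B_p\ne0$ and $B_pC_cv_c\ne0$ for each eigenvector $v_c$ of $A_c$. Every eigenvector of $A$ then has a nonzero plant part.

The plant part of $(2\lambda I-A)^{-1}B$ is
$$
(2\lambda I-A_p)^{-1}B_p\big(D_c+C_c(2\lambda I-A_c)^{-1}B_c\big).
$$
For any $B_c$ and almost every $D_c$, it is nonzero for all $\lambda\in\sigma(A)$.

The remaining conditions are finitely many inequalities $x^\top Q_px'\ne0$, with fixed nonzero complex vectors $x,x'$. Since $xx'^\top+x'x^\top\ne0$, each fails only on a proper subspace of the real symmetric matrices. ∎

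### A.6 Proof of Lemma 7

Let $A^\top W+WA=-I$ and $\|x\|_W=(x^\top Wx)^{1/2}$. Then $\|e^{AT}\|_W<1$.

Consider one period starting from a small $\theta$, with $\varepsilon\le1$. We have $\rho\le C\|\theta\|^2$. Since $q\ge1/2$,
$$
\delta\le\varepsilon\sqrt\rho\le C\varepsilon\|\theta\|.
$$
Gronwall's inequality and variation of constants give
$$
\sup_{[0,T]}\|z\|\le C\|\theta\|,\qquad
\|z(T)-e^{AT}\theta\|\le C(\varepsilon+\|\theta\|)\|\theta\|.\tag{16}
$$
These bounds also hold for an attack-free period. Hence there are a $W$-ball $\mathcal B$ about the origin and $\gamma<1$ such that $\|z(T)\|_W\le\gamma\|\theta\|_W$ for $\theta\in\mathcal B$ and all small $\varepsilon$. Iteration proves the claim on $\mathcal B$.

Attraction is uniform on compact subsets of $\mathcal D$. The attack-free flow therefore maps $K$ into $\frac12\mathcal B$ at some time $NT$, with $N\ge1$. Since $|a|\le\varepsilon$, the attacked solution stays within $C\varepsilon$ of the attack-free one on $[0,NT]$ when $\varepsilon$ is small. Thus $z(NT)\in\mathcal B$. As $\|z(0)\|$ is bounded below on $K\setminus\mathcal B$, increasing $k_0$ proves the claim on $K$.

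With blocking, $\dot z=Az+B\delta w$. The bounds (16) then hold for every $\theta$, with $\varepsilon+\|\theta\|$ replaced by $\varepsilon$. The contraction is global.

Finally, consider single mode with small noise, as in Theorem 2. The deviation from the attack-free, noise-free solution on $[0,NT]$ is at most $C(\varepsilon+\bar\nu)$, so again $z(NT)\in\mathcal B$. Every later period starting in $\mathcal B$ satisfies
$$
\|z((k+1)T)\|_W\le\gamma\|z(kT)\|_W+C\bar\nu.
$$
For small $\bar\nu$, the sampled state remains in $\mathcal B$, and the solution exists for all time. ∎
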